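# EFFICIENT MINIMIZATION OVER THE INTEGERS FROM NOISY DIFFERENCES: EXACT GAUSSIAN ERROR EXPONENTS AND A CURVATURE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a unimodal function on the integers from a fixed budget of $n$ noisy differences between neighboring points. Let $\Delta$ be the gap between the best and second-best values. Under Gaussian noise of variance $\sigma^2$, no consistent procedure has a false-selection exponent above $\Delta^2/(2\sigma^2)$. We determine how much of this bound one procedure can guarantee without knowing $\Delta$, over the functions whose differences not adjacent to the minimizer have magnitude at least $\kappa\Delta$, where $\kappa\ge1$. The answer is an explicit fraction $\rho(\kappa)$, attained by a local search that uses only $n$ and $\kappa$. It equals $8/9$ at $\kappa=1$, which covers all convex functions with a unique minimizer. It equals $1$ if and only if $\kappa\ge3$, the ratio of the parabola $\theta^2$. For $\kappa\ge3$, a single procedure therefore has the optimal exponent at every function in the class, even among consistent procedures that use individual Gaussian function evaluations.

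## 1 INTRODUCTION

Many simulation models have an integer decision variable, such as an order quantity or a buffer size, and a cost that is convex or unimodal in it. Stochastic approximation exploits this shape by following noisy differences of the cost (Dupač and Herkenrath 1982). Its performance depends on a sequence of gains, and good gains depend on the unknown cost. Lim (2009) addressed this difficulty by dividing the gain by an estimated second difference, and obtained an $O_p(1/n)$ rate for the unrounded iterate.

For a continuous parameter, the gain problem has a classical resolution. Chung (1954) identified the best asymptotic variance, and Venter (1967) attained it without knowledge of the curvature. On the integers the iterate is rounded, so the relevant quantity is the probability of reporting the wrong point. The corresponding question is whether one procedure can attain the best exponential decay rate of this probability at every objective function.

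To illustrate, take $f(\theta)=\theta^2$ and Gaussian differences of variance $\sigma^2$. The minimizer must be distinguished from two neighbors. Any division of the budget fixed in advance gives an exponent of at most $1/(4\sigma^2)$, even if it is chosen with knowledge of $f$. Our procedure knows nothing about $f$ and attains $1/(2\sigma^2)$, as if each comparison had received the whole budget.

The closest earlier result is that of Cheshire et al. (2021), who locate the sign change of a finite monotone sequence under a fixed budget. Applied to the differences of $f$, their bounds place the optimal exponent between $\Delta^2/(48\sigma^2)$ and $\Delta^2/\sigma^2$. Zhang et al. (2023) bound the order of the simulation cost of discrete convex optimization at a prescribed confidence level.

For selection without a shape constraint, Glynn and Juneja (2004) computed the best exponent of a fixed allocation, and Qin (2022) asked whether one adaptive procedure can be optimal at every instance. The answer is yes for two Gaussian systems with known variances (Kaufmann et al. 2016). With three or more systems, no procedure even matches the best fixed allocation everywhere (Degenne 2023, Goldberger 2026). Komiyama et al. (2022) describe minimax exponents through a multistage game, without a closed form.

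We answer the question for Gaussian differences on the integers. Whether an everywhere-optimal procedure exists depends on how much steeper $f$ becomes away from its minimizer. The threshold ratio is exactly 3, and for every ratio between 1 and 3 we find the exact loss.

Several ingredients have antecedents. Our sampling index at $\kappa=3$ is a one-sided form of the index of Locatelli et al. (2016). Searches that undo their mistakes appear in Feige et al. (1994), and Komiyama et al. (2022) treat batch means as the moves of an adversary. The endpoint $8/9$ is a Gaussian, unknown-gap counterpart of the zero-rate feedback exponent of Berlekamp (1964), whose ratio to the two-message exponent tends to $8/9$ on very noisy binary channels. The two-phase construction in our converse is in the spirit of that work. To our knowledge, the threshold, the curve $\rho(\kappa)$, and the procedure attaining it are new.

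Section 2 gives the algorithm and the results, Section 3 proves them, and Section 4 evaluates the bounds for a newsvendor problem.

## 2 PROBLEM FORMULATION AND MAIN RESULTS

We wish to minimize $f:\mathbb Z\to\mathbb R$. Write $g(k)=f(k+1)-f(k)$ and $x_+=\max(x,0)$. A *procedure* is given a budget $n$. For $i=1,\dots,n$, it chooses $k_i\in\mathbb Z$ on the basis of the past, possibly at random, and observes
$$Y_i=g(k_i)+\varepsilon_i .$$
It then reports an integer $\hat\theta_n$. We use the following assumptions.

- **A1.** There is an integer $\theta_*$ such that $g(k)<0$ for $k<\theta_*$ and $g(k)>0$ for $k\ge\theta_*$. Moreover, $\inf_k|g(k)|>0$.
- **A2.** $E(e^{t\varepsilon_i}\mid\text{past},k_i)\le e^{t^2\sigma^2/2}$ for all real $t$.
- **A3.** Given the past and $k_i$, the error $\varepsilon_i$ is $N(0,\sigma^2)$.

Note that A3 implies A2. Under A1, put
$$\Delta=\min\{|g(\theta_*-1)|,\,g(\theta_*)\},\qquad \Gamma=\inf\{|g(k)|:k\ne\theta_*-1,\theta_*\}.$$
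For $\kappa\ge1$, let $\mathcal U_\kappa$ be the class of functions satisfying A1 and $\Gamma\ge\kappa\Delta$. Let $\mathcal C_\kappa$ consist of its convex members.

The class $\mathcal C_1$ contains every convex function with a unique minimizer. Such a function lies in $\mathcal C_3$ if its second differences at $\theta_*\pm1$ are at least $2\Delta$. The second difference at $\theta_*$ is always at least $2\Delta$, so $\mathcal C_3$ contains every convex quadratic with a unique integer minimizer. For $\theta^2$ we have $\Gamma=3\Delta$.

For $\omega,z>0$, define
$$\Phi(\omega,z)=\frac{\omega(1-z)_+^2}{(1+\omega)(\omega+z^2)},\qquad z_\kappa(\omega)=\frac{\kappa+1}{4}+\frac{\kappa-1}{2}\,\omega,$$
and set
$$\rho(\kappa)=1-\max_{\omega>0}\Phi(\omega,z_\kappa(\omega)).\tag{1}$$
Then $\rho(\kappa)=1$ exactly when $\kappa\ge3$. Since $z_\kappa\ge1/2$ and $(1+\omega)(\omega+z^2)\ge\omega(1+z)^2$, we have $\rho(\kappa)\ge8/9$. Equality holds at $\kappa=1$, with $\omega=1/2$.

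For $\kappa<3$, let $\omega_*$ be a maximizer in (1), and put
$$z_*=z_\kappa(\omega_*),\qquad p=\frac{2(\kappa-1+2z_*)}{\kappa+1}.$$
For $\kappa=3$, put $p=2$.

We now describe the algorithm for $\kappa\in[1,3]$, writing $\rho=\rho(\kappa)$. Set
$$m=H=\lceil n^{1/3}\rceil,\qquad N=\lfloor n/m\rfloor,\qquad M=\log n.$$
At the current point $\theta$, a *right batch* is the average of $m$ observations at $k=\theta$. A *left batch* is minus the average of $m$ observations at $k=\theta-1$. Each is truncated to $[-M,M]$. The resulting value $y$ estimates $f(\theta\pm1)-f(\theta)$.

A *visit* is a stay at one point, and only data from the current visit are used. Let $n_L,n_R$ be the numbers of left and right batches, and let $S_L,S_R$ be their sums. The left index is $I_L=n_L(S_L/n_L)_+^p$, with $I_L=0$ if $n_L=0$. The right index $I_R$ is defined likewise. Finally, let
$$Z(a,b,d)=\sum_{\text{left}}(y-a)^2+\sum_{\text{right}}(y-b)^2-\rho d^2(n_L+n_R).$$

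**Algorithm**

1. Start a visit at an arbitrary integer $\theta_1$.
2. Take a batch on the side with the smaller index. Break ties in favor of the smaller sum, and then arbitrarily.
3. If
$$Z(a,b,d)\ge2Hd\quad\text{for all }d>0\text{ and }a,b\ge d,\tag{2}$$
move one step toward a side with the smaller sum and start a new visit.
4. If $N$ batches have been taken, report the current point. Otherwise return to Step 2.

Minimizing over $a$ and $b$ reduces (2) to a piecewise quadratic inequality in $d$. For $\kappa=3$ it is simpler still. In that case $Z(a,b,d)/d\ge-2(S_L+S_R)$, with equality in the limit $a=b=d\to\infty$. The rule is then to *sample the side with the smaller value of $(\text{sum})_+^2/\text{count}$, and move when $S_L+S_R\le-H$.*

The *exponent* of a procedure at $f$ is
$$r(f)=\liminf_{n\to\infty}-\frac1n\log P_f(\hat\theta_n\ne\theta_*).$$
A procedure is *consistent* on a class if this probability tends to zero for each $f$ in the class. Our first result is the benchmark, which follows from a standard change of measure.

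**Theorem 1** Assume A3, and let $\mathcal F$ be $\mathcal U_\kappa$ or $\mathcal C_\kappa$, where $\kappa\ge1$. Every procedure consistent on $\mathcal F$ satisfies
$$\limsup_{n\to\infty}-\frac1n\log P_f(\hat\theta_n\ne\theta_*)\le\frac{\Delta^2}{2\sigma^2}\qquad\text{for all }f\in\mathcal F.$$

The main results are the next two theorems.

**Theorem 2** Assume A1 and A2, let $\kappa\in[1,3]$, and put $\delta=\min(\Delta,\Gamma/\kappa)$. For $n\ge\max(3,e^{\kappa\delta})$, the algorithm satisfies
$$P_f(\hat\theta_n\ne\theta_*)\le\exp\Big(-\rho(\kappa)\frac{n\delta^2}{2\sigma^2}+C_0\,n^{2/3}\log^3n\Big),$$
where $C_0$ depends only on $\delta$, $\sigma$, and $|\theta_1-\theta_*|$. On $\mathcal U_\kappa$ we have $\delta=\Delta$.

**Theorem 3** Assume A3, and let $\mathcal F$ be $\mathcal U_\kappa$ or $\mathcal C_\kappa$, where $\kappa\ge1$. Then
$$\max_{\text{procedures}}\ \inf_{f\in\mathcal F}\ \frac{r(f)}{\Delta^2/(2\sigma^2)}=\rho(\kappa).$$
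In particular, one procedure attains the bound of Theorem 1 at every $f\in\mathcal F$ if and only if $\kappa\ge3$.

**Corollary 1** Let $\mathcal F$ be $\mathcal U_3$ or $\mathcal C_3$, let $f\in\mathcal F$, and use the algorithm with $\kappa=3$.

(a) Under A3, its exponent is $\Delta^2/(2\sigma^2)$. Any procedure that is consistent on $\mathcal F$ and has deterministic $k_1,\dots,k_n$ has exponent at most
$$\big[2\sigma^2\big(g(\theta_*-1)^{-2}+g(\theta_*)^{-2}\big)\big]^{-1},$$
which is strictly smaller.

(b) Suppose instead that the budget consists of $n$ evaluations of $f$ at freely chosen points, with independent $N(0,\sigma_0^2)$ errors. Applied to $\lfloor n/2\rfloor$ differences, the algorithm has exponent $\Delta^2/(8\sigma_0^2)$. No procedure in this larger model that is consistent on $\mathcal F$ has a greater exponent at $f$.

For $\kappa<3$, we claim optimality only among procedures that observe differences between neighbors. All the optimality statements concern the exponent; we have not optimized the remainder in Theorem 2.

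## 3 PROOFS

**Lemma 1** Assume A3. Let $Q$ be the law of the experiment when $Y_i$ is instead conditionally $N(x_i,\sigma^2)$, where $x_i$ is determined by the past and $k_i$, and $|x_i-g(k_i)|$ is bounded by a constant independent of $n$. If $\sum_i(x_i-g(k_i))^2\le nb$ on an event $\mathcal A$, then
$$P_f(\mathcal A)\ge\big(Q(\mathcal A)-o(1)\big)\exp\Big(-\frac{nb}{2\sigma^2}-n^{2/3}\Big).$$

**Proof** We have
$$\log\frac{dQ}{dP_f}=\sum_i\frac{(x_i-g(k_i))^2}{2\sigma^2}+\sum_i\frac{(x_i-g(k_i))(Y_i-x_i)}{\sigma^2}.$$
Under $Q$, the second sum is a martingale with variance $O(n)$. By Chebyshev's inequality it exceeds $n^{2/3}$ with probability $o(1)$. Integrate $dP_f/dQ$ over the rest of $\mathcal A$. □

**Proof of Theorem 1** By symmetry, assume $\Delta=g(\theta_*)$. Obtain $\tilde f$ by changing this one difference to $-\eta$. For small $\eta>0$, the function $\tilde f$ belongs to $\mathcal F$ and has minimizer $\theta_*+1$. Apply Lemma 1 with $Q=P_{\tilde f}$, $\mathcal A=\{\hat\theta_n=\theta_*+1\}$, and $b=(\Delta+\eta)^2$. Consistency gives $Q(\mathcal A)\to1$. Now let $\eta\downarrow0$. □

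The proof of Theorem 2 shows that a wrong answer requires an average squared batch error of nearly $\rho\delta^2$. The next lemma is the main step. It compares a minimizer to the left of the current point with a minimizer at the current point. It shows that the evidence lost by sampling on the right is covered by the evidence gained on the left whenever $I_R\le I_L$.

**Lemma 2** Let $\kappa\in[1,3]$, $\delta>0$, and $a\ge d>0$. There exist $\lambda\in(0,\delta/d]$ and $K>0$ such that, for every real $y$,
$$F_L(y):=(y+\delta)_+^2-\rho\delta^2+\lambda\big[(y-a)^2-\rho d^2\big]\ \ge\ Ky_+^p,\tag{3}$$
$$F_R(y):=(\kappa\delta-y)_+^2-\rho\delta^2+\lambda\big[(d-y)_+^2-\rho d^2\big]\ \ge\ -Ky_+^p.\tag{4}$$

**Proof** For $\kappa=3$, take $\lambda=\delta/d$ and $K=1$. Both square brackets are at least $-2dy$. Hence $F_L(y)\ge(y+\delta)_+^2-\delta^2-2\delta y\ge y_+^2$, and
$$F_R(y)+y_+^2\ge(3\delta-y)_+^2-\delta^2-2\delta y+y_+^2 .$$
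The right side equals $2(y-2\delta)^2$ on $[0,3\delta]$ and is positive elsewhere.

Now let $\kappa<3$. Write $\beta=(\kappa-1)/2$, $c=\sqrt\rho=\cos\phi$, and $s=\sqrt{1-\rho}=\sin\phi$, with $0<\phi<\pi/2$. For $w>0$, define
$$R(w)=(1-2\beta sw+\beta^2w^2)^{1/2},\qquad h(w)=c^2w^2-\big((1+\beta)w-R(w)\big)_+^2 .$$
For real $\psi$, put $\chi=\psi+\phi$ and
$$v=(\kappa w\sin\chi-\cos\psi,\ \ w\cos\chi-\sin\psi).$$
As a complex number,
$$v=(1+\beta)w\,\mathrm ie^{-\mathrm i\chi}-e^{\mathrm i\psi}(1+\mathrm i\beta we^{\mathrm i\phi}).\tag{5}$$
The two terms have lengths $(1+\beta)w$ and $R(w)$.

For $0<\psi<\pi/2-\phi$, the unit vector $(\sin\chi,\cos\chi)$ has positive coordinates. By (5), its inner product with $v$ is at least $(1+\beta)w-R(w)$. Taking positive parts coordinatewise, we obtain
$$\ell(w,\psi):=c^2w^2-|v_+|^2\le h(w)\qquad(0<\psi<\pi/2-\phi).\tag{6}$$

*Step 1: $h(w)\le(1+sw)^2$ for all $w$, with equality at some $w_*$.* Expanding gives
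$$(1+sw)^2-c^2w^2+|v|^2=Aw^2-2\Lambda w+2,\tag{7}$$
where
$$A=2s^2+(\kappa^2-1)\sin^2\chi,\qquad\Lambda=(\kappa-1)s+(\kappa+1)\cos\chi\sin\psi .$$
We claim that (7) is nonnegative for every real $\psi$. If $\cos\chi\sin\psi\le0$, it is at least $2(1-sw)^2$.

Otherwise, by $\pi$-periodicity, we may assume $0<\psi<\pi/2-\phi$. Put $\omega=\tan^2\psi$, $z=\tan\psi/\tan\chi\in(0,1)$, and $q=\sin\chi\cos\psi$. Then
$$\sin(\chi-\psi)=q(1-z),\qquad \sin^2\chi=q^2(1+\omega)=\frac{\omega}{\omega+z^2}.\tag{8}$$
It follows that
$$s^2=\Phi(\omega,z),\qquad\Lambda=q(\kappa-1+2z),\qquad\Lambda^2-2A=4(\kappa+1)q^2\big(z-z_\kappa(\omega)\big).$$
Since $\Phi(\omega,\cdot)$ is strictly decreasing on $(0,1]$, definition (1) forces $z\le z_\kappa(\omega)$. This proves the claim.

The two terms of (5) rotate in opposite directions as $\psi$ varies. So if $(1+\beta)w\ge R(w)$, some $\psi$ gives $|v|=(1+\beta)w-R(w)$, and the claim yields $h(w)\le(1+sw)^2$. In the remaining case, $R(w)\le1+\beta w$ implies $w<1$, so $h(w)<1$.

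For equality, choose acute angles with $\tan^2\psi=\omega_*$ and $\tan\chi=\tan\psi/z_*$. By (8), $\sin^2(\chi-\psi)=\Phi(\omega_*,z_*)=s^2$, so indeed $\chi=\psi+\phi$. Then (7) vanishes at $w_*=2/\Lambda$. Since $|v_+|\le|v|$, (6) gives $h(w_*)=(1+sw_*)^2$. Also,
$$sw_*=\frac{2(1-z_*)}{\kappa-1+2z_*},\qquad\text{so}\qquad\frac{2}{1+sw_*}=p.$$

*Step 2: $\log h$ is concave in $\log w$ on the interval where $h>0$.* Put $t=1/w$ and
$$T(t)=R(w)/w=\big((t-\beta s)^2+\beta^2c^2\big)^{1/2},\qquad b_0=1+\beta-c>\beta .$$
Then $h/w^2=c^2-(1+\beta-T)_+^2$. This is positive exactly when $T>b_0$, which defines a half-line of values $t>2\beta s$. On that half-line $T$ is increasing and convex, hence convex in $\log t$.

While $T\le1+\beta$, we have
$$h/w^2=(T-b_0)(1+\beta+c-T).$$
The logarithm of the second factor is concave in $\log t$. For the first factor, note that
$$\log(T^2-b_0^2)=2\log t+\log\big(1-2\beta s/t-(b_0^2-\beta^2)/t^2\big)$$
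is concave in $\log t$. Moreover, $\log(T-b_0)$ is an increasing concave function of $\log(T^2-b_0^2)$, because its derivative is $(T+b_0)/(2T)$. So the logarithm of the first factor is also concave in $\log t$.

For $T\ge1+\beta$, the function $h/w^2$ is constant, and it is continuously differentiable at the junction. This completes Step 2.

The function $2\log(1+sw)$ is convex in $\log w$. By Steps 1 and 2, it is separated from $\log h$ by their common tangent at $w_*$, whose slope is $2-p>0$. Thus, for some $C>0$,
$$h(w)\le C(sw)^{2-p}\le(1+sw)^2\qquad\text{for all }w>0.\tag{9}$$

*Step 3: choice of $\lambda$ and $K$.* For $\tau>0$, let $\psi\in(0,\pi/2-\phi)$ solve $\tan\psi\tan\chi=\delta/\tau$. Put $\nu(\tau)=\sin^2\psi$ and $w(\tau)=\delta\cos\psi/\sin\chi$. These functions are continuous, $w$ is increasing, and $\nu$ decreases to $0$ as $\tau\to\infty$. From $\delta\cos\psi=w\sin\chi$ and $\tau\sin\psi=w\cos\chi$, we get
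$$(1-\nu)\delta^2+\nu\tau^2=w^2,\qquad(1-\nu)\delta-\nu\tau=sw.\tag{10}$$

Choose $\tau_0\ge a$ such that $\nu_0=\nu(\tau_0)$ satisfies
$$\nu_0(1-\nu_0)(\delta+a)^2=\rho\big((1-\nu_0)\delta^2+\nu_0d^2\big).\tag{11}$$
Such a point exists by continuity. At $\tau_0=a$, (10) shows that the left side is $\rho w(a)^2$, which is at least the right side. As $\tau_0\to\infty$, the two sides tend to $0$ and $\rho\delta^2$.

Set
$$u=(1-\nu_0)\delta-\nu_0a,\qquad\lambda=\frac{\nu_0}{1-\nu_0},\qquad K=\frac{Cu^{2-p}}{1-\nu_0}.$$
By (10), $u\ge sw(\tau_0)>0$. In particular, $\lambda<\delta/a\le\delta/d$.

For $y\ge-\delta$, (11) gives $(1-\nu_0)F_L(y)=(y+u)^2$. For $y<-\delta$, we have $F_L(y)\ge F_L(-\delta)\ge0$. Inequality (3) now follows from the second inequality in (9), taken at $sw=u/y$ when $y>0$.

Inequality (4) is immediate for $y\le0$. Fix $y>0$, and put
$$D_0=\rho\delta^2-(\kappa\delta-y)_+^2,\qquad D(\tau)=\rho\tau^2-(\tau-y)_+^2 .$$
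By (6) and (9), every $\tau>0$ satisfies
$$(1-\nu(\tau))D_0+\nu(\tau)D(\tau)=y^2\ell(w(\tau)/y,\psi)\le C(sw(\tau))^{2-p}y^p.\tag{12}$$
The function $D$ increases up to $y/s^2$ and decreases thereafter. Let $\tau_1=\min(\tau_0,y/s^2)$. Then $D(d)\le D(\tau_1)$, because $d\le\tau_0$. If $\tau_1<\tau_0$, we also have $\nu(\tau_1)>\nu_0$ and $D(\tau_1)\ge D(\delta)\ge D_0$. In either case,
$$-(1-\nu_0)F_R(y)=(1-\nu_0)D_0+\nu_0D(d)\le(1-\nu(\tau_1))D_0+\nu(\tau_1)D(\tau_1).$$
By (12) and $sw(\tau_1)\le u$, this is at most $Cu^{2-p}y^p$, which proves (4). □

Let $y_1,\dots,y_N$ be the batch values. Let $\gamma_j$ be the value that batch $j$ would have without noise, including the truncation. The next lemma holds for every realization of the errors.

**Lemma 3** Assume A1, and let $\delta=\min(\Delta,\Gamma/\kappa)$ and $M\ge\kappa\delta$. If the algorithm reports a point other than $\theta_*$, then
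$$\sum_{j=1}^N(y_j-\gamma_j)^2\ge\rho\delta^2N-V_n,\qquad V_n=2H\delta|\theta_1-\theta_*|+4M^2\Big(1+\frac{2MN}{H}\Big).$$

**Proof** For a visit at $\theta$, let $a_*$ and $b_*$ be the noiseless left and right values, and put $Z_*=Z(a_*,b_*,\delta)$. We must show that the sum of $Z_*$ over all visits is at least $-V_n$.

If $\theta=\theta_*$, then $a_*,b_*\ge\delta$. If $\theta>\theta_*$, then $a_*\le-\delta$ and $b_*\ge\kappa\delta$. The case $\theta<\theta_*$ is symmetric.

*(i) A visit ending in a move away from $\theta_*$ has $Z_*\ge2H\delta$.* At $\theta=\theta_*$, this is (2).

Let $\theta>\theta_*$. If exactly one of $S_L,S_R$ is negative, the algorithm samples that side. By induction, $\max(S_L,S_R)\ge0$ throughout the visit. A move to the right therefore implies $S_L\ge0$, and (2) gives
$$Z_*=Z(-a_*,b_*,\delta)-4a_*S_L\ge2H\delta .$$

*(ii) Every visit at $\theta\ne\theta_*$, finished or not, has $Z_*\ge-2H\delta-4M^2$.* Let $\theta>\theta_*$, and first consider a time at which (2) fails. Choose $a,b\ge d>0$ with $Z(a,b,d)<2Hd$, and take $\lambda,K$ from Lemma 2. Term by term,
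$$Z_*+\lambda Z(a,b,d)\ge\sum_{\text{left}}F_L(y)+\sum_{\text{right}}F_R(y).$$
If there is no right batch, the right side is nonnegative. Otherwise, split the visit at its last right batch.

- Just before that batch, $I_R\le I_L$. The functions $F_L,F_R$ are convex. By Jensen's inequality, (3), and (4), the earlier batches contribute at least $K(I_L-I_R)\ge0$.
- That batch contributes at least $-\delta^2-2\lambda dM\ge-3M^2$.
- All later batches are left batches and contribute nonnegative amounts.

Hence $Z_*\ge-2H\lambda d-3M^2\ge-2H\delta-3M^2$.

In a finished visit, (2) fails just before the final batch; note that it fails for an empty visit. The final batch lowers $Z_*$ by at most $\delta^2\le M^2$. This proves (ii).

*(iii) Summation.* Taking $a=b=d=M$ in (2) shows that a finished visit has at least $H/(2M)$ batches. So there are at most $2MN/H$ moves.

Suppose $J$ moves are toward $\theta_*$ and $J'$ are away from it. Since the final point is not $\theta_*$, we have $J+1\le J'+|\theta_1-\theta_*|$. By (i) and (ii),
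$$\sum Z_*\ge2H\delta J'-(J+1)(2H\delta+4M^2)\ge-V_n .\qquad\square$$

**Proof of Theorem 2** Let $\xi_j$ be the average of the errors in batch $j$. Truncation is a contraction, so $|y_j-\gamma_j|\le|\xi_j|$.

By A2, $E(e^{t\xi_j}\mid\text{past})\le e^{t^2\sigma^2/(2m)}$. Integrating over $t\sim N(0,(m-1)/\sigma^2)$ gives
$$E\big(e^{(m-1)\xi_j^2/(2\sigma^2)}\mid\text{past}\big)\le\sqrt m .$$
Lemma 3 and Markov's inequality now yield
$$P_f(\hat\theta_n\ne\theta_*)\le m^{N/2}\exp\Big(-\frac{(m-1)(\rho\delta^2N-V_n)}{2\sigma^2}\Big).$$
Finally, $(m-1)N\ge n-m-N$, and both $N\log m$ and $mV_n$ are $O(n^{2/3}\log^3n)$. □

**Proof of Theorem 3** Theorem 2, applied with $\min(\kappa,3)$, shows that $\rho(\kappa)$ is attained. A procedure with a positive infimum is consistent, so Theorem 1 completes the case $\kappa\ge3$.

Let $\kappa<3$. We construct three convex functions that no procedure can handle simultaneously. Fix $z\in(z_*,1)$ and put
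$$\rho'=1-\Phi(\omega_*,z),\quad\mu=\frac1{1+\omega_*},\quad\nu=1-\mu,\quad d=\frac z{\omega_*},\quad x=\mu\Big(z+\frac{\kappa-1}2\Big).$$
Since $2z>(\kappa-1)\omega_*$, both $x$ and $d$ are at least $(\kappa-1)/2$. Thus
$$|\kappa-x|\le1+x,\qquad|\kappa-d|\le1+d.\tag{13}$$

Let $B=\kappa\max(1,d)$. Define $f_{-1},f_0,f_1$ through their differences:

| | $k\le-2$ | $k=-1$ | $k=0$ | $k\ge1$ |
|---|---|---|---|---|
| $g_{-1}(k)$ | $-B$ | $1$ | $\kappa$ | $B$ |
| $g_0(k)$ | $-B$ | $-d$ | $d$ | $B$ |
| $g_1(k)$ | $-B$ | $-\kappa$ | $-1$ | $B$ |

Each $f_j$ lies in $\mathcal C_\kappa$ and has minimizer $j$. The gap is $d$ for $f_0$ and $1$ for $f_{\pm1}$.

Next, put
$$\alpha_0=(x-d)^2-\rho'd^2,\qquad\alpha_1=\tfrac12\big[(x+1)^2+(x-\kappa)^2\big]-\rho',$$
$$\alpha_0'=\mu^2(1+d)^2-\rho'd^2,\qquad\alpha_1'=\nu^2(1+d)^2-\rho'.$$
We have $\nu d=\mu z$ and $(1-\rho')(\mu+\nu d^2)=\mu^2(1-z)^2$. These identities give $\mu\alpha_1'+\nu\alpha_0'=0$ and
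$$\mu\alpha_1+\nu\alpha_0=\mu^2(1-z)^2-x^2+\tfrac12\mu(\kappa^2-1)=-\mu^2(\kappa+1)(z-z_*)<0 .$$
Since $\mu(1+d)=d+\mu(1-z)>d$, we have $\alpha_0'>0>\alpha_1'$. Also, $\alpha_1\ge(\kappa+1)^2/4-\rho'>0$.

Hence $t\alpha_1+(1-t)\alpha_1'$ vanishes at some $t\in(0,1)$, and at that point $t\alpha_0+(1-t)\alpha_0'<0$. Decreasing $t$ slightly, we obtain
$$t\alpha_j+(1-t)\alpha_j'<0,\qquad j=0,1.\tag{14}$$

Given any procedure, define a law $Q$ as in Lemma 1, in two phases.

- During the first $\lfloor tn\rfloor$ observations, the mean $x_i$ is $-x$ at $k=-1$, is $x$ at $k=0$, and is $g_0(k)$ elsewhere. Set $J=-1$ if $k=-1$ was used no more often than $k=0$ in this phase, and set $J=1$ otherwise.
- During the remaining observations, the mean at $k$ is $\mu g_J(k)+\nu g_0(k)$.

In the first phase, the average squared distance of the means from $g_0$ is at most $(x-d)^2$. By (13) and the choice of $J$, the average squared distance from $g_J$ is at most $\frac12[(x+1)^2+(x-\kappa)^2]$.

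By (13), $\sup_k|g_J(k)-g_0(k)|=1+d$. In the second phase, the two squared distances are therefore at most $\mu^2(1+d)^2$ and $\nu^2(1+d)^2$, respectively. By (14), for all large $n$ and on every path,
$$\sum_i(x_i-g_0(k_i))^2\le n\rho'd^2,\qquad\sum_i(x_i-g_J(k_i))^2\le n\rho'.$$

One of the events
$$\{\hat\theta_n\ne0\},\qquad\{\hat\theta_n=0,\ J=-1\},\qquad\{\hat\theta_n=0,\ J=1\}$$
has $Q$-probability at least $1/3$ for infinitely many $n$. These are false selections for $f_0$, $f_{-1}$, and $f_1$, respectively. By Lemma 1, the corresponding function has $r(f)\le\rho'\Delta^2/(2\sigma^2)$. As $z\downarrow z_*$, we have $\rho'\downarrow\rho(\kappa)$, which completes the proof. □

**Proof of Corollary 1** The exponents of the algorithm follow from Theorems 1 and 2. In (b), they are applied with $\sigma^2=2\sigma_0^2$ and budget $\lfloor n/2\rfloor$.

For the bound in (a), let $n_k$ be the number of observations at $k$. The perturbation in the proof of Theorem 1 can be made at either $k\in\{\theta_*-1,\theta_*\}$. Lemma 1 then gives
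$$-\log P_f(\hat\theta_n\ne\theta_*)\le\frac{n_k(|g(k)|+\eta)^2}{2\sigma^2}+o(n).$$
Take the smaller of the two bounds, maximize subject to $n_{\theta_*-1}+n_{\theta_*}\le n$, and let $\eta\downarrow0$.

For the bound in (b), assume $\Delta=g(\theta_*)$. Realize the same perturbation by adding $(\Delta+\eta)/2$ to $f$ on $\theta\le\theta_*$ and subtracting it on $\theta>\theta_*$. Lemma 1 applies to function evaluations without change, now with $b=(\Delta+\eta)^2/4$. Let $\eta\downarrow0$. □

## 4 A NUMERICAL EXAMPLE

The numbers in this section are evaluations of the formulas above, not simulation estimates. Table 1 lists the best guaranteed fraction and the power used in the sampling index.

Table 1: Values of $\rho(\kappa)$ and $p$

| $\kappa$ | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|
| $\rho(\kappa)$ | 8/9 | 0.973 | 0.995 | 0.9996 | 1 |
| $p$ | 1 | 1.5 | 1.7 | 1.9 | 2 |

Consider the newsvendor problem of Lim (2009). The unit, holding, and shortage costs are 3, 5, and 9, and the demand $D$ is Poisson with mean 100. If two neighboring order levels are simulated with the same demand, the observed difference is $Y=14\cdot\mathbf 1\{D\le k\}-6$. By Hoeffding's lemma, A2 holds with $\sigma=7$. The differences near the minimum are
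$$g(96)\approx-0.838,\qquad g(97)\approx-0.297,\qquad g(98)\approx0.256,\qquad g(99)\approx0.814 .$$
Thus $\theta_*=98$ and $\Gamma/\Delta\approx3.18$, so the cost function belongs to $\mathcal C_3$.

Theorem 2 guarantees an exponent of at least $\Delta^2/98\approx6.7\times10^{-4}$ from any starting point. For comparison, suppose an analyst is told that the optimum is 98 or 99, spends the whole budget at $k=98$, and decides by the sign of the sample mean. By Cramér's theorem, that analyst's exponent is about $6.8\times10^{-4}$. Although the noise here is not Gaussian, the guarantee for searching all of $\mathbb Z$ is within two percent of this value.
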